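# Transpose-free algorithms for elliptic matrices and an application to theoretical ecology

Claude

*Autonomous unpublished manuscript*

**Abstract.** The elliptic Approximate Message Passing (AMP) algorithm of Gueddari, Hachem and Najim multiplies vectors by a non-symmetric random matrix $A$, but never by its transpose. We ask how much of the numerical range of $A$ any algorithm with this restriction can reach.

Let $A$ be a normalized $n\times n$ Gaussian elliptic matrix with correlation $\rho\in(-1,1)$. We compute, as $n\to\infty$, the largest value of $x^\top Ax$ over unit vectors that can be found with $\alpha n$ adaptive products $Aq$ and unlimited computation. It is an explicit function of $\alpha\in[0,1]$, which increases from the spectral edge $1+\rho$ to the numerical abscissa $\sqrt{2(1+\rho)}$. We solve the same problem in every direction of the complex plane, and show that the Arnoldi iteration is asymptotically optimal in all directions at once.

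For Lotka–Volterra systems with such interactions, this gives the sharp number of experiments needed to exhibit a failure of the usual Lyapunov condition. We also show that Bunin's threshold $(1+\rho)/\sqrt2$ is the best value reachable on nonnegative vectors with $o(n)$ products, although the true maximum is $\sqrt{1+\rho}$.

## 1. Introduction

Many iterative methods reach a matrix $A$ only through products $q\mapsto Aq$. The Arnoldi and GMRES iterations are of this kind. So is any experiment that sets the state of an interacting system and reads its response. We call such methods *forward* algorithms.

This article determines the largest Rayleigh quotient that forward algorithms can find in a large random elliptic matrix.

### A primer on elliptic matrices

A *normalized elliptic matrix* with correlation $\rho$ is a real $n\times n$ matrix $A$ with the following law. The diagonal entries are $\mathcal N(0,(1+\rho)/n)$. For $i<j$, the pair $(A_{ij},A_{ji})$ is centered Gaussian with variances $1/n$ and correlation $\rho$. These entries and pairs are independent. The law is invariant under orthogonal conjugation, and $\rho=1$ gives the normalized GOE.

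The eigenvalues of $A$ fill the ellipse with semi-axes $1\pm\rho$, with no outliers [OR14]. The numerical range $\{x^*Ax:\|x\|=1\}$ fills the larger ellipse with semi-axes $\sqrt{2(1\pm\rho)}$ [CGLZ14, BP26].

### The question

Gueddari, Hachem and Najim [GHN24] extend AMP to elliptic matrices, and their algorithm is a forward one. They apply it to Lotka–Volterra (LV) systems with interaction matrix $A/\kappa$, where two conditions appear:

- The fixed point system that describes the equilibrium is solvable for $\kappa>(1+\rho)/\sqrt2$, the threshold of Bunin [Bun17].
- Their analysis of the equilibrium requires $\kappa>\sqrt{2(1+\rho)}$, which ensures that $x^\top Ax<\kappa$ for every unit vector $x$.

They point out this gap in [GHN24, Remark 3.5]. The second condition concerns $A+A^\top$, a matrix that their algorithm never applies. Could AMP, or any other forward algorithm, find a vector that violates it?

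> What is the largest value of $x^\top Ax$, over unit vectors $x$, that can be found with $k$ adaptive forward products?

We prove that for $k\to\infty$ and $k/n\to\alpha$, the answer tends to

$$
V(\alpha)=\min_{m\ge0}\Big\{(1+\rho)\sqrt{1+m^2}+\frac{1-\rho}{2}\big(\sqrt{m^2+\alpha}-m\big)\Big\}.\tag{1}
$$

The Arnoldi iteration attains this value. With the transpose, a bounded number of Lanczos steps on $A+A^\top$ comes within any fixed distance of $\sqrt{2(1+\rho)}$. Without it, reaching that value asymptotically takes $(1-o(1))n$ products.

### Application to theoretical ecology

Measuring the growth rates of all species in a given state amounts to one forward product. The two conditions of [GHN24] then appear as two entries of the following table of limiting maxima of $x^\top Ax$.

| | all unit vectors | nonnegative unit vectors |
|---|---|---|
| true maximum | $\sqrt{2(1+\rho)}$ | $\sqrt{1+\rho}$ |
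| reachable with $o(n)$ forward products | $1+\rho$ | $(1+\rho)/\sqrt2$ |

### About the literature

Lower bounds on matrix–vector queries for random symmetric matrices appear in [SER18, BHSW20]. With a linear number of queries, the bound of [BHSW20] gives the order of magnitude of the cost. Reductions of adaptive algorithms to block Krylov methods [CDL+24, MMS+26] require a number of queries that is small compared with the dimension. Halikias, Hochstenbach and Townsend [HHT26] prove limitations of transpose-free methods for norm estimation and low-rank approximation. We know of no earlier determination of the optimum (1).

Our proofs borrow three ideas:

- The conditioning lemma is the elliptic form, given for AMP in [GHN24], of Bolthausen's argument [Bol14].
- The random Hessenberg model for Arnoldi goes back to Trotter [Tro84] in the symmetric case. See [CGT23] for Ginibre matrices.
- The upper bound uses the barrier method of Batson, Spielman and Srivastava [BSS12], with random shifts as in [SV13] and a regularizing shift as in [CT18].

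The new ingredient is a barrier with two levels, one on the explored subspace and one on its complement. They move so that the resolvent is approximately a supermartingale, whatever the algorithm does.

### Outline of the article

Section 2 states the main results, Theorems 1 and 2. Section 3 applies them to LV systems. Section 4 proves the two theorems, and its central step is Proposition 4.2. Section 5 proves the results of Section 3. Two auxiliary statements are proved in the appendices.

### Main notations and definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The order on Hermitian matrices is $\preceq$. For a projection $P$, we set $P^\perp=I-P$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-p})$ for every $p$. All such bounds are uniform over algorithms.

## 2. Forward algorithms for random elliptic matrices

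### 2.1. Background

**Definition 2.1.** A *forward algorithm with $k$ queries* starts from a random seed independent of $A$. For $j=1,\dots,k$, it chooses $q_j\in\mathbb R^n$ as a measurable function of the seed and the earlier answers, and receives $Aq_j$. It then outputs a unit vector of $\mathbb C^n$, which is a measurable function of the seed and all the answers.

The algorithm may know $\rho$, and its computations are unrestricted. By Gram–Schmidt we may assume that the queries are orthonormal. A redundant query is replaced by any new direction. We set

$$Q=[q_1,\dots,q_k],\qquad H=Q^\top AQ .$$

The *Arnoldi iteration* starts from a fixed $q_1$. It takes for $q_{j+1}$ the normalized component of $Aq_j$ orthogonal to $q_1,\dots,q_j$.

The support function of the numerical range of a matrix $B$ is

$$
\omega_\phi(B)=\max_{\|x\|=1}\operatorname{Re}\big(e^{-i\phi}x^*Bx\big)=\lambda_{\max}\Big(\tfrac12\big(e^{-i\phi}B+e^{i\phi}B^*\big)\Big).
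$$

### 2.2. Assumptions

**(A1)** $A$ is a normalized elliptic matrix with fixed $\rho\in(-1,1)$.

**(A2)** The number of queries satisfies $k\le n$ and $k/n\to\alpha\in[0,1]$.

### 2.3. Main results

Let $\beta_\phi=|1+\rho e^{2i\phi}|$, the support function of the ellipse with semi-axes $1\pm\rho$. Define

$$
V(\alpha,\phi)=\min_{m\ge0}\Big\{\beta_\phi\sqrt{1+m^2}+\frac{1-\rho^2}{2\beta_\phi}\big(\sqrt{m^2+\alpha}-m\big)\Big\}.\tag{2}
$$

Then $V(\alpha,0)$ is the function $V(\alpha)$ of (1).

**Lemma 2.2.** *The function $V(\alpha,\phi)$ is continuous, and strictly increasing in $\alpha$. It satisfies*

$$V(0,\phi)=\beta_\phi,\qquad V(1,\phi)=\sqrt{2+2\rho\cos2\phi}.$$

*As $\alpha\to0$,*

$$
V(\alpha)-(1+\rho)\sim\frac32(1+\rho)^{1/3}\Big(\frac{(1-\rho)\alpha}{4}\Big)^{2/3}.
$$

The proof is in Appendix A.

**Theorem 1.** *Assume (A1) and (A2).*

*(i) Let $\varepsilon>0$. For every forward algorithm with $k$ queries, w.o.p.,*

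$$
\operatorname{Re}\big(e^{-i\phi}x^*Ax\big)\le V(\alpha,\phi)+\varepsilon\qquad\text{for all }\phi,
$$

*where $x$ is the output or any unit vector in the complex span of the queries.*

*(ii) If $k\to\infty$, the Arnoldi iteration satisfies*

$$\sup_\phi|\omega_\phi(H)-V(\alpha,\phi)|\to0\quad\text{in probability.}$$

The reachable part of the numerical range is therefore the convex set with support function $V(\alpha,\cdot)$. It grows from the spectral ellipse at $\alpha=0$ to the full numerical range at $\alpha=1$. For $\phi=0$, the optimal vector can be taken real.

The next result allows constraints on the output, and is informative when $k/n$ is small.

**Theorem 2.** *Assume (A1). For every forward algorithm with $k\le n$ queries, there is a normalized GOE matrix $W$ on the same probability space, independent of the seed, with the following properties.*

*(i) For each $j$, the vector $Wq_j$ is a function of the seed and the first $j$ answers.*

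*(ii) For every $\varepsilon>0$, w.o.p., all real unit vectors $x$ in the span of the queries satisfy*

$$
\Big|x^\top Ax-\frac{1+\rho}{2}\,x^\top Wx\Big|\le\sqrt{(1-\rho^2)k/n}+\varepsilon .
$$

Both theorems are proved in Section 4.

**Remark 2.3.** The symmetric part of $A$ is $\sqrt{(1+\rho)/2}$ times a normalized GOE matrix. By Theorem 2, an algorithm with $o(n)$ forward products sees a GOE matrix with the smaller factor $(1+\rho)/2$. On the whole sphere, Theorem 2 bounds the gain over $1+\rho$ by a multiple of $\alpha^{1/2}$. The true gain is of order $\alpha^{2/3}$.

A single product with the transpose can be worth a linear number of forward products.

**Proposition 2.4.** *Let $\rho=0$ and $\varepsilon>0$. One product with $A^\top$, and a number of forward products depending only on $\varepsilon$, suffice to find a unit vector with $x^\top Ax\ge5/4-\varepsilon$, with probability tending to one. In contrast, $V(2/5)<1.245$.*

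The proof is in Appendix B.

## 3. Application to theoretical ecology: probing a large LV system

### 3.1. Experiments

Consider, as in [GHN24], the system

$$
\frac{dx_i}{dt}=x_if_i(x),\qquad f(x)=r-x+\frac{Ax}{\kappa},
$$

where $\kappa>0$ and $r\in\mathbb R^n$ is independent of $A$. An *experiment* chooses a state $x\in(0,\infty)^n$ and records the per capita growth rates $f(x)$.

Since $r$ can be included in the seed, a strategy with $k$ experiments is a forward algorithm with $k$ queries. Conversely, $f(\mathbf 1+q/2)-f(\mathbf 1)$ reveals $Aq$ for any unit vector $q$. So $k+1$ experiments can implement $k$ queries.

### 3.2. The cost of refuting the Lyapunov condition

The condition $\kappa>\sqrt{2(1+\rho)}$ of [CEFN22, GHN24] ensures that, for large $n$,

$$
(x-x')^\top\big(f(x)-f(x')\big)<0\qquad\text{for all states }x\ne x'.\tag{3}
$$

This inequality gives uniqueness of the uninvadable equilibrium and a Lyapunov function. Call a pair of distinct states that violates (3) a *witness*. For $1+\rho<\kappa<\sqrt{2(1+\rho)}$, the matrix $A/\kappa-I$ is stable but reactive [TA14], and witnesses exist with probability tending to one.

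**Corollary 3.** *Assume (A1) and (A2), and let $1+\rho<\kappa<\sqrt{2(1+\rho)}$. Let $\alpha_\star\in(0,1)$ be the solution of $V(\alpha_\star)=\kappa$.*

*(i) If $\alpha<\alpha_\star$, every strategy with $k$ experiments fails w.o.p. to output a witness.*

*(ii) If $\alpha>\alpha_\star$, the Arnoldi iteration finds a witness with probability tending to one.*

*Moreover, as $\kappa\downarrow1+\rho$,*

$$
\alpha_\star\sim\frac{4}{(1-\rho)\sqrt{1+\rho}}\Big(\frac{2(\kappa-1-\rho)}{3}\Big)^{3/2}.
$$

### 3.3. Nonnegative vectors and Bunin's threshold

The total biomass has derivative $r^\top x+x^\top(A/\kappa-I)x$. A nonnegative unit vector with $x^\top Ax>\kappa$ is thus a composition whose biomass increases at high density.

**Corollary 4.** *Assume (A1), and let $\varepsilon>0$.*

*(i) The maximum of $x^\top Ax$ over nonnegative unit vectors tends to $\sqrt{1+\rho}$ in probability.*

*(ii) If a forward algorithm makes $o(n)$ queries and outputs a nonnegative unit vector $x$, then w.o.p.*

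$$x^\top Ax\le(1+\rho)/\sqrt2+\varepsilon .$$

*(iii) The elliptic AMP of [GHN24], with activation $u\mapsto\sqrt2\,u_+$, reaches $(1+\rho)/\sqrt2-\varepsilon$ on nonnegative unit vectors, with probability tending to one. The number of steps depends only on $\varepsilon$.*

Part (i) follows from the GOE result of Montanari and Richard [MR16], and is included for comparison. For $0<\alpha<1$ we do not know the optimum on nonnegative vectors.

## 4. Proofs of Theorems 1 and 2

### 4.1. Conditioning on adaptive queries

Extend the algorithm arbitrarily to $n$ orthonormal queries. Let $\mathcal F_j$ be generated by the seed and $Aq_1,\dots,Aq_j$. Let $P_j$ be the projection on the span of $q_1,\dots,q_j$. Both $q_j$ and $P_j$ are $\mathcal F_{j-1}$-measurable.

**Lemma 4.1.** *For $1\le j\le n$,*

$$
Aq_j=\rho\,(AP_{j-1})^\top q_j+\sqrt{1-\rho^2}\,\xi_j+\sqrt{1+\rho}\,\nu_jq_j+g_j .
$$

*Here $\xi_j,\nu_j,g_j$ are $\mathcal F_j$-measurable. Given $\mathcal F_{j-1}$, they are independent, with*

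$$
\xi_j\sim\mathcal N(0,P_{j-1}/n),\qquad \nu_j\sim\mathcal N(0,1/n),\qquad g_j\sim\mathcal N(0,P_j^\perp/n).
$$

*Proof.* Each answer is a linear function of $A$ whose coefficients are determined by the past. By induction, the law of $A$ given $\mathcal F_{j-1}$ is the Gaussian law obtained by conditioning on $Aq_1,\dots,Aq_{j-1}$ with the queries held fixed.

By orthogonal invariance, we may compute this law with $q_1,\dots,q_j$ equal to the first canonical vectors. For $i<j$, the variable $A_{ij}-\rho A_{ji}$ is $\mathcal N(0,(1-\rho^2)/n)$. These variables, together with $A_{jj}$ and the $A_{ij}$ for $i>j$, are mutually independent and independent of the first $j-1$ columns. ∎

In particular, the variables $q_i^\top\xi_j$ for $i<j$, together with the $\nu_j$, are i.i.d. $\mathcal N(0,1/n)$.

Set $\widehat A_j=AP_j+\rho(AP_j)^\top P_j^\perp$. Then $\widehat A_0=0$, $\widehat A_n=A$ and $Q^\top\widehat A_kQ=H$. Lemma 4.1 gives

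$$
\widehat A_j-\widehat A_{j-1}=\big(\sqrt{1-\rho^2}\,\xi_j+\sqrt{1+\rho}\,\nu_jq_j+g_j\big)q_j^\top+\rho\,q_jg_j^\top .\tag{4}
$$

Fix $\phi$, and put

$$
c=\frac{\beta_\phi}{2},\qquad d=\frac{\sqrt{1-\rho^2}}{2},\qquad \zeta_j=\frac{e^{-i\phi}+\rho e^{i\phi}}{2}\,g_j+d\,e^{-i\phi}\xi_j .
$$

Both $c$ and $d$ lie in $(0,1]$. Summing (4), we obtain

$$
\tfrac12\big(e^{-i\phi}\widehat A_j+e^{i\phi}\widehat A_j^\top\big)=X_j+\sqrt{1+\rho}\,\cos\phi\sum_{l\le j}\nu_lq_lq_l^\top,
\qquad X_j=\sum_{l\le j}\big(\zeta_lq_l^*+q_l\zeta_l^*\big).\tag{5}
$$

We shall use the two identities

$$
\mathbb E[\zeta_j\zeta_j^*\mid\mathcal F_{j-1}]=\frac{d^2P_{j-1}+c^2P_j^\perp}{n},\qquad P_j^\perp X_jP_j^\perp=0 .\tag{6}
$$

### 4.2. Proof of Theorem 1: a barrier with two levels

**Proposition 4.2.** *Assume (A1) and (A2). For every $m\ge0$ and $\eta>0$, w.o.p.,*

$$
\lambda_{\max}(Q^\top X_kQ)\le2c\sqrt{1+m^2}+\frac{d^2}{c}\big(\sqrt{m^2+\alpha}-m\big)+\eta .
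$$

*Proof.* Fix $\varepsilon\in(0,1)$. The letter $C$ denotes constants depending only on $c,d,m$, while $C_\varepsilon$ may also depend on $\varepsilon$. Set

$$
L=n^{3/5},\qquad b_0=c\big(\sqrt{1+m^2}+m\big),\qquad v_0=\frac1{b_0},\qquad a_0=b_0+c^2v_0+(v_0+8)\varepsilon .
$$

Note that

$$
b_0+c^2v_0=2c\sqrt{1+m^2},\qquad b_0-c^2v_0=2cm.\tag{7}
$$

**Step 1: definition of the barrier.** We construct adapted nondecreasing sequences $s_j,t_j$, with $s_0=t_0=0$, and set

$$
a_j=a_0+(1+\varepsilon)d^2s_j+t_j,\qquad b_j=b_0+(1+\varepsilon)c^2s_j+t_j,
$$

$$
K_j=a_jP_j+b_jP_j^\perp-X_j,\qquad G_j=K_j^{-1}.
$$

The construction keeps $K_j\succeq L^{-1}I$. This holds for $K_0=b_0I$ when $n$ is large.

Suppose $K_{j-1}$ has been built. Write $K=K_{j-1}$, $G=G_{j-1}$, $q=q_j$ and $\zeta=\zeta_j$. Define the $\mathcal F_{j-1}$-measurable quantities

$$
\gamma=q^*Gq,\qquad \sigma_j=\frac1{\gamma^{-1}+\varepsilon}\le\min(\gamma,\varepsilon^{-1}),\qquad \Delta=\frac{\sigma_j}{n}\big(d^2P_j+c^2P_j^\perp\big).
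$$

Let $s_j=s_{j-1}+\sigma_j/n$, and

$$
K'=K+(a_{j-1}-b_{j-1})qq^*+(1+\varepsilon)\Delta-\zeta q^*-q\zeta^* .
$$

Let $\tau_j\ge0$ be minimal such that $K'+\tau_jI\succeq L^{-1}I$, and set $t_j=t_{j-1}+\tau_j$. Then $K_j=K'+\tau_jI$, as required.

If $K'$ is positive definite, considering its least eigenvalue gives

$$
G_j\preceq K'^{-1},\qquad \operatorname{tr}G_j+L^2\tau_j\le\operatorname{tr}K'^{-1}.\tag{8}
$$

Indeed, when $\tau_j>0$ that eigenvalue is $L^{-1}-\tau_j$, and $(L^{-1}-\tau_j)^{-1}\ge L+L^2\tau_j$.

We follow the two partial traces

$$u_j=\frac1n\operatorname{tr}P_jG_j,\qquad v_j=\frac1n\operatorname{tr}P_j^\perp G_j .$$

Our goal is to propagate the property

$$
u_j\le s_j+\varepsilon,\qquad v_j\le v_0-s_j+\varepsilon,\qquad t_j\le\varepsilon .\tag{$\mathfrak H_j$}
$$

It holds for $j=0$. It implies $s_j\le v_0+\varepsilon$, $\operatorname{tr}G_j\le Cn$ and $b_j\le C$.

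**Step 2: the effect of one query.** Assume $(\mathfrak H_{j-1})$, and write $\mathbb E'$ for expectation given $\mathcal F_{j-1}$.

Let $y=Gq/\gamma$, so that $q^*y=1$ and $Ky=q/\gamma$. By (6), $\gamma^{-1}\le q^*Kq=b_{j-1}\le C$. Since $G\preceq LI$, it follows that

$$
\|y\|^2\le L/\gamma\le CL.\tag{9}
$$

Every $x\in\mathbb C^n$ can be written as $x=\theta y+w$, with $\theta=q^*x$ and $w\perp q$. In these coordinates,

$$x^*Kx=|\theta|^2/\gamma+w^*Kw .$$

Hence $G=G^\circ+\gamma yy^*$, where $G^\circ$ is the inverse of the compression of $K$ to $q^\perp$, extended by zero. Let $F$ be the corresponding inverse for $K+\Delta$. The resolvent identity gives $G^\circ-F=F\Delta F+F\Delta G^\circ\Delta F$. Therefore

$$
F+F\Delta F\preceq G^\circ\preceq G.\tag{10}
$$

Since $w=x-\theta y$, we have

$$w^*\Delta w\le(1+\varepsilon)\,x^*\Delta x+(1+\varepsilon^{-1})|\theta|^2\,y^*\Delta y .$$

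Insert this in $x^*K'x$ and complete the square. With $w'=w-\theta F\zeta$, which is orthogonal to $q$, we get

$$
x^*K'x\ge\pi|\theta|^2+w'^*(K+\Delta)w',\tag{11}
$$

where

$$
\pi=\gamma^{-1}+a_{j-1}-b_{j-1}-\zeta^*F\zeta-2\operatorname{Re}\zeta^*y-(1+\varepsilon^{-1})\,y^*\Delta y .
$$

We now bound $\pi$ from below. By (6), (10) and $(\mathfrak H_{j-1})$,

$$
\mathbb E'\zeta^*F\zeta\le d^2u_{j-1}+c^2v_{j-1}\le c^2v_0+(d^2-c^2)s_{j-1}+2\varepsilon .
$$

By the definition of the two levels,

$$
a_{j-1}-b_{j-1}=c^2v_0+(v_0+8)\varepsilon+(1+\varepsilon)(d^2-c^2)s_{j-1}.
$$

As $s_{j-1}\le v_0+1$, we deduce that

$$a_{j-1}-b_{j-1}-\mathbb E'\zeta^*F\zeta\ge5\varepsilon .$$

By (9), $(1+\varepsilon^{-1})y^*\Delta y\le C_\varepsilon L/n\le\varepsilon$ for large $n$. Consider the event

$$
\mathcal E_j=\big\{|\zeta^*y|\le\varepsilon,\quad \zeta^*F\zeta\le\mathbb E'\zeta^*F\zeta+\varepsilon\big\}.
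$$

On $\mathcal E_j$ we have $\pi\ge\gamma^{-1}+\varepsilon=1/\sigma_j$.

Now $x=\theta(y+F\zeta)+w'$. Inverting the quadratic form in (11), we conclude that on $\mathcal E_j$ the matrix $K'$ is positive definite and

$$
K'^{-1}\preceq\widehat G:=F+\sigma_j(y+F\zeta)(y+F\zeta)^* .\tag{12}
$$

**Step 3: the drift.** By (6), $\sigma_j\mathbb E'\zeta\zeta^*\preceq\Delta$. Together with (10), this gives

$$
\mathbb E'\widehat G\preceq F+F\Delta F+\sigma_jyy^*\preceq G-(\gamma-\sigma_j)yy^* .
$$

We have $\|P_jy\|\ge|q^*y|=1$ and $\sigma_j\le\gamma$. Moreover,

$$\operatorname{tr}P_jG=nu_{j-1}+\gamma,\qquad \operatorname{tr}P_j^\perp G=nv_{j-1}-\gamma .$$

It follows that

$$
\mathbb E'\operatorname{tr}P_j\widehat G\le nu_{j-1}+\sigma_j,\qquad \mathbb E'\operatorname{tr}P_j^\perp\widehat G\le nv_{j-1}-\sigma_j .
$$

Set $D_j=\operatorname{tr}P_j(\widehat G-\mathbb E'\widehat G)$ and $D_j'=\operatorname{tr}P_j^\perp(\widehat G-\mathbb E'\widehat G)$. By (8) and (12), on $\mathcal E_j$,

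$$
\begin{aligned}
nu_j&\le nu_{j-1}+\sigma_j+D_j,\\
nv_j&\le nv_{j-1}-\sigma_j+D_j',\\
n(u_j+v_j)+L^2\tau_j&\le n(u_{j-1}+v_{j-1})+D_j+D_j'.
\end{aligned}\tag{13}
$$

**Step 4: the fluctuations.** Let $J$ be the first index at which $(\mathfrak H_j)$ fails. The event $\{j\le J\}$ belongs to $\mathcal F_{j-1}$, and the following estimates hold on it.

Given $\mathcal F_{j-1}$, the vector $\zeta$ is a linear image of a real Gaussian vector, and $\mathbb E'\zeta\zeta^*\preceq I/n$. Thus, for every $\mathcal F_{j-1}$-measurable vector $z$ and Hermitian matrix $B$,

$$
\mathbb E'|\zeta^*z|^2\le\|z\|^2/n,\qquad \operatorname{Var}'(\zeta^*B\zeta)\le2\|B\|_F^2/n^2 .
$$

We also recall that, for Gaussian polynomials of degree at most two, each $L^p$ norm is at most a constant times the $L^2$ norm.

We have $\|F\|\le L$ and $\operatorname{tr}F\le Cn$. With (9), this shows that both variables defining $\mathcal E_j$ have conditional variance at most $CL/n=Cn^{-2/5}$. So w.o.p., $\mathcal E_j$ holds for every $j\le J\wedge k$.

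Each of $D_j,D_j'$ has the form

$$
2\sigma_j\operatorname{Re}(y^*\Pi F\zeta)+\sigma_j\big(\zeta^*F\Pi F\zeta-\mathbb E'\zeta^*F\Pi F\zeta\big),
$$

where $\Pi$ is a projection. Its conditional variance is at most

$$C_\varepsilon\Big(\frac{L^2\|y\|^2}{n}+\frac{\operatorname{tr}F^4}{n^2}\Big)\le \frac{C_\varepsilon L^3}{n}.$$

By the Burkholder and Doob inequalities, the maximal partial sums of $D_j\mathbf 1_{j\le J}$ and $D_j'\mathbf 1_{j\le J}$ have $L^p$ norm $O(L^{3/2})=O(n^{9/10})$ for every $p$. So w.o.p. all these partial sums are at most $\varepsilon n$.

On these events, sum (13) up to $j=J\wedge k$. The first two lines give the first two inequalities of $(\mathfrak H_j)$. The third gives

$$t_j\le(v_0+2\varepsilon)\,n/L^2=O(n^{-1/5}).$$

Thus $(\mathfrak H_{J\wedge k})$ holds for large $n$, which means that $J>k$.

**Step 5: conclusion.** By (6), the compression of $K_k$ to the range of $P_k^\perp$ is $b_kI$. The compression of the inverse of a positive definite matrix dominates the inverse of its compression. Hence

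$$v_k\ge\frac{1-k/n}{b_k}.$$

With $(\mathfrak H_k)$, this yields, for large $n$,

$$
(v_0-s_k)(b_0+c^2s_k)\ge1-\alpha-C\varepsilon .
$$

By (7), the left side equals $1-2cms_k-c^2s_k^2$. Therefore

$$cs_k\le\sqrt{m^2+\alpha+C\varepsilon}-m .$$

Finally, $K_k$ is positive definite, so

$$
\lambda_{\max}(Q^\top X_kQ)\le a_k\le2c\sqrt{1+m^2}+d^2s_k+C\varepsilon .
$$

It remains to choose $\varepsilon$ small in terms of $\eta$. ∎

*Proof of Theorem 1(i).* Add the real and imaginary parts of the output as further queries, unless the queries already span $\mathbb R^n$. This does not change $\alpha$, so it suffices to bound $\omega_\phi(H)$.

The last sum in (5) has norm $\max_l|\nu_l|$, which is at most $n^{-1/3}$ w.o.p. Apply Proposition 4.2 with the minimizing $m$ in (2), noting that $2c=\beta_\phi$ and $d^2/c=(1-\rho^2)/(2\beta_\phi)$. This gives the bound for fixed $\phi$.

The function $\phi\mapsto\omega_\phi(H)$ is $\|A\|$-Lipschitz, and $\|A\|\le3$ w.o.p. Since $V$ is continuous, a finite grid of angles gives the bound for all $\phi$. ∎

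### 4.3. Proof of Theorem 1: the Arnoldi iteration

By part (i) and the same grid argument, it suffices to bound $\omega_\phi(H)$ from below for fixed $\phi$.

For Arnoldi, $q_{j+1}=g_j/\|g_j\|$. Gaussian concentration gives

$$\max_j\big|\|g_j\|-\sqrt{1-j/n}\big|\to0\quad\text{in probability.}$$

By (5), up to a matrix whose norm tends to zero in probability,

$$
\tfrac12\big(e^{-i\phi}H+e^{i\phi}H^\top\big)=T+d\,\Xi .
$$

Here $T$ is a deterministic Hermitian tridiagonal matrix, with zero diagonal and $|T_{j+1,j}|=c\sqrt{1-j/n}$. The matrix $\Xi$ is Hermitian, with independent centered Gaussian entries of variance $1/n$ on and above the diagonal. We have $\Xi_{lj}=e^{-i\phi}q_l^\top\xi_j$ for $l<j$. Its diagonal may be chosen independently, since it has vanishing norm.

If $\alpha=0$, consider the leading $N\times N$ block for fixed $N$. Its largest eigenvalue tends to $2c\cos(\pi/(N+1))$. Letting $N\to\infty$ gives $V(0,\phi)=2c$.

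Now let $\alpha>0$. The odd moments of $T$ vanish, and counting closed paths gives

$$
\frac1n\operatorname{tr}T^{2p}\to\binom{2p}{p}c^{2p}\int_0^\alpha(1-t)^p\,dt .
$$

So the spectral measure of $T$ converges to a probability measure $\mu$ supported in $[-2c,2c]$. Its Cauchy transform is $G_\mu=U/\alpha$, where for $\lambda>2c$,

$$
U(\lambda)=\int_0^\alpha\frac{dt}{\sqrt{\lambda^2-4c^2(1-t)}}=\frac{\sqrt{\lambda^2-4c^2(1-\alpha)}-\sqrt{\lambda^2-4c^2}}{2c^2}.
$$

We use two classical facts.

- A Wigner matrix with uniformly bounded moments is almost surely asymptotically free from bounded deterministic Hermitian matrices with a limiting spectral measure [AGZ10, Theorem 5.4.5]. The spectral measure of $T+d\,\Xi$ therefore converges to the free convolution of $\mu$ with the semicircle law of variance $\vartheta=d^2\alpha$.
- Suppose that $\lambda_\star>\max\operatorname{supp}\mu$ satisfies $\vartheta G_\mu'(\lambda_\star)=-1$. Then the support of this free convolution has right endpoint $\lambda_\star+\vartheta G_\mu(\lambda_\star)$ [Bia97].

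The function $\lambda+d^2U(\lambda)$ is convex on $(2c,\infty)$. Its derivative tends to $-\infty$ at $2c$ and to $1$ at infinity. So $\lambda_\star$ exists and is its minimizer.

The substitution $\lambda=2c\sqrt{1+m^2}$ shows that the minimum is $V(\alpha,\phi)$. Hence $\omega_\phi(H)\ge V(\alpha,\phi)-\varepsilon$ with probability tending to one. ∎

### 4.4. Proof of Theorem 2

Define

$$
W=\sum_{j=1}^n\big(g_jq_j^\top+q_jg_j^\top+\sqrt2\,\nu_jq_jq_j^\top\big).
$$

Let $\Theta$ be a deterministic real symmetric matrix. Given $\mathcal F_{j-1}$, the $j$-th term of $\operatorname{tr}\Theta W$ is centered Gaussian with variance

$$
\frac1n\Big(4\|P_j^\perp\Theta q_j\|^2+2(q_j^\top\Theta q_j)^2\Big).
$$

These variances sum to $2\|\Theta\|_F^2/n$, whatever the queries. The associated bounded exponential martingale gives

$$\mathbb E\big[e^{i\operatorname{tr}\Theta W}\mid\mathcal F_0\big]=e^{-\|\Theta\|_F^2/n}.$$

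So $W$ is a normalized GOE matrix independent of the seed. Part (i) follows from

$$
Wq_j=g_j+\sqrt2\,\nu_jq_j+\sum_{l<j}(g_l^\top q_j)\,q_l .
$$

By (5) with $\phi=0$, the matrix

$$Q^\top\Big(\frac{A+A^\top}{2}-\frac{1+\rho}2W\Big)Q$$

has entries $d\,q_l^\top\xi_j$ above the diagonal, and a fixed multiple of $\nu_j$ on the diagonal. Up to a diagonal matrix of vanishing norm, it is $d\sqrt{k/n}$ times a normalized $k\times k$ GOE matrix. By the standard GOE norm bound and Gaussian concentration, its norm is w.o.p. at most $2d\sqrt{k/n}+\varepsilon$. This proves (ii). ∎

## 5. Remaining proofs of Section 3

### 5.1. Proof of Corollary 3

Lemma 2.2 gives the existence, uniqueness and asymptotics of $\alpha_\star$.

A pair $(x,x')$ is a witness exactly when $z=(x-x')/\|x-x'\|$ satisfies $z^\top Az\ge\kappa$. If $\alpha<\alpha_\star$, then $V(\alpha)<\kappa$, and Theorem 1(i) excludes such an output.

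If $\alpha>\alpha_\star$, run $k-1$ Arnoldi steps. By Theorem 1(ii), the top eigenvector of $H+H^\top$ yields a real unit vector $z$ with $z^\top Az>\kappa$, with probability tending to one. Then $(\mathbf 1+z/2,\mathbf 1)$ is a witness. ∎

### 5.2. Proof of Corollary 4

Let $W$ be a normalized GOE matrix, and let $x,x'$ be unit vectors. Then

$$
\mathbb E\big(x^\top Wx-x'^\top Wx'\big)^2=\frac4n\big(1-(x^\top x')^2\big)\le\frac4n\|x-x'\|^2 .
$$

Let $g$ be a standard Gaussian vector. By the Sudakov–Fernique inequality, the maximum of $x^\top Wx$ over nonnegative unit vectors has expectation at most $2\,\mathbb E\|g_+\|/\sqrt n\le\sqrt2$. By Gaussian concentration, this maximum is at most $\sqrt2+\varepsilon$ w.o.p. Adding the output as a query and applying Theorem 2 proves (ii).

For (iii), let $h(u)=\sqrt2\,u_+$, $u^0=\mathbf 1/\sqrt2$ and $x^j=h(u^j)$. Consider the elliptic AMP

$$
u^1=Ax^0,\qquad u^{j+1}=Ax^j-\rho\,\delta_jx^{j-1},\qquad \delta_j=\frac1n\sum_ih'(u^j_i).
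$$

By [GHN24, Theorem 1], for fixed $j$ the empirical law of $(u^1,\dots,u^j)$ converges in the quadratic Wasserstein distance to that of a centered Gaussian vector $(Z_1,\dots,Z_j)$. The covariances are

$$\mathbb EZ_aZ_b=\mathbb E\,h(Z_{a-1})h(Z_{b-1}),\qquad Z_0=1/\sqrt2 .$$

All the variances equal $1$. The correlations $\varrho_j=\mathbb EZ_jZ_{j+1}$ satisfy $\varrho_1=1/\sqrt\pi$ and $\varrho_{j+1}=\psi(\varrho_j)$. Here $\psi(\varrho)=2\,\mathbb EZ_+Z'_+$, for standard Gaussian variables $Z,Z'$ with correlation $\varrho$.

We have $\psi(1)=1$, and $\psi'(\varrho)=2\,\mathbb P(Z>0,Z'>0)\in(0,1)$ for $0\le\varrho<1$. So $\varrho_j\uparrow1$.

For $j\ge2$, the convergence above gives

$$
\frac{\|x^j\|^2}{n}\to1,\qquad \delta_j\to\frac1{\sqrt2},\qquad \frac{\langle x^j,x^{j-1}\rangle}{n}\to\varrho_j,\qquad \frac{\langle x^j,u^{j+1}\rangle}{n}\to\frac{\varrho_j}{\sqrt2}.
$$

The Rayleigh quotient of $x^j$ therefore tends to $(1+\rho)\varrho_j/\sqrt2$, which proves (iii).

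This computation is also valid for $\rho=1$. It shows that the GOE maximum over nonnegative unit vectors tends to $\sqrt2$. Scaling by $\sqrt{(1+\rho)/2}$ gives (i). ∎

## Appendix A. Proof of Lemma 2.2

Since $\beta_\phi\ge1-|\rho|>0$, the minimum in (2) can be restricted to a fixed compact interval. The function being minimized is jointly continuous and strictly increasing in $\alpha$, so the same is true of $V$. At $\alpha=0$, the minimum is attained at $m=0$.

At $\alpha=1$, put $p=\sqrt{1+m^2}+m\ge1$. The function becomes

$$
\frac{\beta_\phi}{2}\,p+\frac{\beta_\phi^2+1-\rho^2}{2\beta_\phi\,p}.
$$

Its minimum is $\sqrt{\beta_\phi^2+1-\rho^2}=\sqrt{2+2\rho\cos2\phi}$.

For small $\alpha$, use $\sqrt{1+m^2}\le1+m^2/2$ and $\sqrt{m^2+\alpha}-m\le\alpha/(2m)$. They give

$$
V(\alpha)-(1+\rho)\le\min_{m>0}\Big\{\frac{(1+\rho)m^2}{2}+\frac{(1-\rho)\alpha}{4m}\Big\}=\frac32(1+\rho)^{1/3}\Big(\frac{(1-\rho)\alpha}{4}\Big)^{2/3}.
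$$

This bound forces the minimizer in (1) to be of order $\alpha^{1/3}$. For such $m$, the two elementary inequalities give the excess over $1+\rho$ up to a factor $1+o(1)$. ∎

## Appendix B. Proof of Proposition 2.4

Taking $m=3/10$ in (1) gives $V(2/5)\le\sqrt{1.09}+0.2<1.245$.

Fix $N$. All limits below are in probability as $n\to\infty$. Run $N$ Arnoldi steps, let $P=P_N$, and set

$$p_0=N^{-1/2}(q_1+\dots+q_N).$$

By Lemma 4.1, the Arnoldi matrix tends to the $N\times N$ shift. Hence $p_0^\top Ap_0\to1-1/N$.

Now query $A^\top p_0$. Given the earlier answers, $P^\perp A^\top p_0$ is $\mathcal N(0,P^\perp/n)$. Let $p_1$ be its direction. Then $p_0^\top Ap_1\to1$, and $p_0^\top Ap=0$ for every $p$ in the range of $P^\perp$ that is orthogonal to $p_1$.

Given everything observed so far, the compression of $A$ to the range of $P^\perp$ still has i.i.d. $\mathcal N(0,1/n)$ entries. Run $N$ Arnoldi steps on this compression from $p_1$, obtaining $p_1,\dots,p_N$. The matrix $(p_i^\top Ap_j)_{1\le i,j\le N}$ again tends to the shift.

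Given $AP$, each $p_j$ with $j\ge1$ is uniform on the unit sphere of the range of $P^\perp$. So $p_j^\top Ap_0\to0$.

For $x=\sum_{j=0}^N2^{-j}p_j$, we obtain

$$
\frac{x^\top Ax}{\|x\|^2}\to\frac{1-1/N+\sum_{j=0}^{N-1}2^{-2j-1}}{\sum_{j=0}^N4^{-j}} .
$$

The right side tends to $5/4$ as $N\to\infty$. ∎
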